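# A Nearest-Point Proof of the Error Bound for General Partial Linear Single-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lv estimates the index of a partial linear model with unknown link by a penalized semidefinite program, and bounds its Frobenius error by $4s\Omega/\delta_o$. Here $s$ is the sparsity, $\delta_o$ is an eigengap, and $\Omega$ bounds the error of the input matrix. We give a simpler proof. The estimator is at least as close as the true projector to one explicit matrix, so the bound is an instance of the triangle inequality. The argument needs no curvature lemma and no splitting of the error along the support, and it applies at every penalty level. We also prove the accompanying support recovery theorem, and derive the rate of the input matrix directly.

**Key Words and Phrases:** single-index model, kernel dimension reduction, semidefinite relaxation, support recovery.

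## 1 Introduction

A partially linear model lets some covariates act linearly and the others through unknown smooth functions. In practice one seldom knows which covariates are of which kind. Lv studies this question for the model

$$y_i=G\Big(\boldsymbol\beta_o'\mathbf x_i^{(1)}+\sum_{j=1}^q f_{o,j}(x_{i(p+j)}),\ \varepsilon_i\Big),\tag{1.1}$$

whose link $G$ is also unknown. A spline expansion encodes the structure of (1.1) in the support of a unit vector $\boldsymbol\theta_o$. This vector is the leading eigenvector of a matrix that can be estimated by the gradient-based kernel dimension reduction (gKDR) of Fukumizu and Leng (2011, 2014). Lv passes that estimate to the semidefinite relaxation of d'Aspremont et al. (2007). The main result, Theorem 2 of that paper, bounds the distance from the solution $\widehat\Theta$ to $\Lambda_o=\boldsymbol\theta_o\boldsymbol\theta_o'$.

The simplest earlier proof known to us is that of Vu, Cho, Lei and Rohe (2013). Lv follows it, and it reappears in Kumar et al. (2026). It first bounds the squared error by the curvature lemma (see also Vu and Lei, 2013). It then applies Hölder's inequality to the noise, splits an $\ell_1$ norm along the support, absorbs the off-support part in the penalty, and converts the remainder back to a Frobenius norm. The absorption requires the penalty to dominate the noise.

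In this paper we replace these steps by a comparison of two distances. We exhibit a matrix $Q$ near $\Lambda_o$ for which

$$\|\widehat\Theta-Q\|_F\le\|\Lambda_o-Q\|_F ,$$

and conclude that the error is at most $2\|\Lambda_o-Q\|_F$. The entire proof is Lemma 1 of the Appendix and one substitution.

Two earlier ideas are close to ours. Lei and Vu (2015, Lemma 1) complete a square to express the true projector as the Euclidean projection of a rescaled population matrix, and use this to prove uniqueness. Measuring the noise by its distance to a subgradient of the penalty is familiar from denoising (Oymak and Hassibi, 2013). The bound itself belongs to Vu et al. and Lv, and the gKDR rate to Fukumizu and Leng. Lv quotes that rate without proof. We include a short proof so that no estimate rests on a citation, and correct the quoted statement where it fails. The main theorem does not depend on these corrections.

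Section 2 defines the estimator, Section 3 states the results, and the Appendix contains the proofs. Theorems are numbered as in Lv's paper.

## 2 Problem Formulation

**Notation:** For matrices we write $\langle U,V\rangle=\operatorname{tr}(U'V)$, $\|U\|_F^2=\langle U,U\rangle$ and $\|U\|_{1,1}=\sum_{i,j}|U_{ij}|$. The sign of a matrix is taken entrywise, with $\operatorname{sign}(0)=0$. The relation $U\preceq V$ means that $V-U$ is positive semidefinite. An unmarked norm is a Hilbert space norm or an operator norm, and $(u\otimes v)f=\langle v,f\rangle u$.

Let $\mathbf z_i\in\mathbb R^m$, $m\ge2$, collect the spline basis functions of all covariates of the $i$th observation. The working model that replaces (1.1) is

$$y_i=G(\boldsymbol\theta_o'\mathbf z_i,\varepsilon_i),\qquad\|\boldsymbol\theta_o\|=1,\tag{2.1}$$

where $\varepsilon_i$ is independent of $\mathbf z_i$, and the pairs $(\mathbf z_i,y_i)$, $i\le n$, are independent copies of $(Z,Y)$. Let $s$ be the number of nonzero entries of $\boldsymbol\theta_o$. Then $\Lambda_o$ has $s$ nonzero rows and $s^2$ nonzero entries.

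### 2.1 gKDR method

Take positive definite kernels $k_{\mathcal Z},k_{\mathcal Y}$ with reproducing kernel Hilbert spaces $\mathcal H_{\mathcal Z},\mathcal H_{\mathcal Y}$. Put $\phi=k_{\mathcal Z}(\cdot,Z)$ and $\psi=k_{\mathcal Y}(\cdot,Y)$. The covariance operators are

$$C=\mathbb E[\phi\otimes\phi],\qquad B=\mathbb E[\psi\otimes\phi],$$

and $\widehat C,\widehat B$ are the corresponding sample means. Write $g_{a,\mathbf z}=\partial k_{\mathcal Z}(\cdot,\mathbf z)/\partial\mathbf z^a$ and $T=\widehat B(\widehat C+\epsilon_nI)^{-1}$, where $\epsilon_n>0$. The population and sample gKDR matrices have entries

$$M(\mathbf z)_{aa'}=\langle BC^{-1}g_{a,\mathbf z},BC^{-1}g_{a',\mathbf z}\rangle,\qquad M_n(\mathbf z)_{aa'}=\langle Tg_{a,\mathbf z},Tg_{a',\mathbf z}\rangle.\tag{2.2}$$

Here $g_{a,\mathbf z}$ is assumed to lie in the range of $C$. Any preimage may be used, because $Cf=0$ forces $f(Z)=0$ almost surely, and hence $Bf=0$. The matrix $M_n$ agrees with Lv's Gram matrix formula, since $Tg=\sum_ic_ik_{\mathcal Y}(\cdot,y_i)$ with $c=(G_{\mathcal Z}+n\epsilon_nI)^{-1}(g(\mathbf z_i))_{i\le n}$ and $G_{\mathcal Z}=(k_{\mathcal Z}(\mathbf z_i,\mathbf z_j))$. Set

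$$A=\mathbb E[M(Z)],\qquad\widehat M_n=\frac1n\sum_{i=1}^nM_n(\mathbf z_i),\qquad W=\widehat M_n-A .$$

As in Lv's formulation (equation (2.2) there), $\boldsymbol\theta_o$ is the leading eigenvector of $A$, and the two largest eigenvalues $\nu_1,\nu_2$ of $A$ have a gap $\delta_o=\nu_1-\nu_2>0$.

### 2.2 The Semidefinite Program

Let $\mathcal F=\{\Theta\succeq0:\operatorname{tr}\Theta=1\}$. The constraint $\Theta\preceq I$ holds automatically on this set. For $\lambda\ge0$, the estimator is any solution

$$\widehat\Theta\in\arg\max_{\Theta\in\mathcal F}\ \big\{\langle\widehat M_n,\Theta\rangle-\lambda\|\Theta\|_{1,1}\big\}.\tag{2.3}$$

It need not be unique or of rank one.

## 3 Statistical Properties

We begin with the size of $W$. The following conditions are used only for this purpose. The dimension, the kernels and the distribution may vary with $n$.

(i) The two Hilbert spaces are separable. The kernels are measurable, and are normalized so that $\sup_{\mathbf z}k_{\mathcal Z}(\mathbf z,\mathbf z)\le1$ and $\mathbb E[k_{\mathcal Y}(Y,Y)]\le1$.

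(ii) For some $\vartheta_m\ge0$ we have $g_{a,\mathbf z}=C^{\vartheta_m+1}h_{a,\mathbf z}$ for all $a$ and $\mathbf z$. Moreover, $\mathbb E\|h_{a,Z}\|^2\le L_m^2$ and $\mathbb E\|M(Z)\|_F^2\le m^2L_m^4$.

(iii) $\alpha_m^2:=\mathbb E[k_{\mathcal Z}(Z,Z)]-\mathbb E[k_{\mathcal Z}(Z,\tilde Z)]>0$, where $\tilde Z$ is an independent copy of $Z$.

**Theorem 1.** *Assume (i)–(iii), and take $\epsilon_n\asymp(\alpha_m^2/n)^{\max\{\frac13,\frac1{2\vartheta_m+2}\}}$. Then $\|W\|_F=O_p(r_{n,m})$, where*

$$r_{n,m}=\frac{mL_m^2}{\sqrt n}+mL_m^2\Big(\frac{\alpha_m^2}{n}\Big)^{\min\{\frac13,\frac{2\vartheta_m+1}{4\vartheta_m+4}\}}.$$

Boundedness of $k_{\mathcal Z}$ holds for a continuous kernel on a compact set, which is the setting in which Lv introduces kernels. Fukumizu and Leng (2011) assume it, as well as $\mathbb E\|M(Z)\|_F^2<\infty$. The version printed by Lv differs from Theorem 1 in three further ways: $\epsilon_n$ is a positive power of $n$, only $\mathbb E\|h_{a,Z}\|\le L_m$ is required, and the last term has $L_m$ in place of $L_m^2$. We do not prove that version. Examples at the end of the Appendix show that each of the three points needs correction.

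Following Lv, let $\Omega=\Omega(n,m)$ denote the error bound for $\widehat M_n$, so that

$$\|W\|_F\le\Omega.\tag{3.1}$$

The next two theorems are deterministic and use nothing else about $\Omega$. They therefore hold under any assumptions that yield (3.1). Under (i)–(iii), a large constant multiple of $r_{n,m}$ satisfies (3.1) with probability as close to one as desired.

**Theorem 2.** *For every $\lambda\ge0$,*

$$\|\widehat\Theta-\Lambda_o\|_F\le\frac2{\delta_o}\big(\|W\|_F+s\lambda\big).\tag{3.2}$$

*In particular, if (3.1) holds and $\lambda=\Omega(n,m)$, then*

$$\|\widehat\Theta-\Lambda_o\|_F\le\frac{2(s+1)}{\delta_o}\,\Omega(n,m)\le\frac{4s}{\delta_o}\,\Omega(n,m).$$

In the setting of Theorem 1, every penalty $\lambda=O_p(r_{n,m})$ thus gives the rate $O_p(sr_{n,m}/\delta_o)$, whether or not it dominates the noise.

**Theorem 3.** *If (3.1) holds and $0\le\lambda\le\Omega(n,m)$, then for every $t>0$,*

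$$\big|\{j:(\Lambda_o)_{jj}=0,\ \widehat\Theta_{jj}\ge t\}\big|+\big|\{j:(\Lambda_o)_{jj}\ge2t,\ \widehat\Theta_{jj}\le t\}\big|\le\frac{4s}{\delta_ot}\,\Omega(n,m).$$

*If also $\min_{j:(\Lambda_o)_{jj}\ne0}(\Lambda_o)_{jj}\ge2t>8s\,\Omega(n,m)/\delta_o$, then $\{j:\widehat\Theta_{jj}\ge t\}$ is the support of $\boldsymbol\theta_o$.*

Counting directly from the Frobenius bound gives the square of this right-hand side. The first power, which is what Lv states, takes a few more lines.

## APPENDIX

The following lemma contains the whole argument for Theorem 2.

**Lemma 1.** *Let $V$ be a matrix such that $\Lambda_o$ maximizes $\langle V,\Theta\rangle-\lambda\|\Theta\|_{1,1}$ over $\mathcal F$, and put $Q=\Lambda_o+(W-V)/\delta_o$. Then*

$$\langle Q,\widehat\Theta\rangle\ge\langle Q,\Lambda_o\rangle\qquad\text{and}\qquad\|\widehat\Theta-\Lambda_o\|_F\le\frac2{\delta_o}\|W-V\|_F .$$

*Proof.* The objective in (2.3) equals

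$$\delta_o\langle Q,\Theta\rangle+\langle A-\delta_o\Lambda_o,\Theta\rangle+\big(\langle V,\Theta\rangle-\lambda\|\Theta\|_{1,1}\big).$$

Subtracting $\delta_o\Lambda_o$ lowers the top eigenvalue of $A$ to $\nu_2$. So on $\mathcal F$ the second term is at most $\nu_2$, which is its value at $\Lambda_o$. The third term is also largest at $\Lambda_o$. Since the sum is largest at $\widehat\Theta$, we must have $\langle Q,\widehat\Theta\rangle\ge\langle Q,\Lambda_o\rangle$.

Also $\|\widehat\Theta\|_F\le\operatorname{tr}\widehat\Theta=1=\|\Lambda_o\|_F$. Expanding the squares now shows $\|\widehat\Theta-Q\|_F\le\|\Lambda_o-Q\|_F$, and the triangle inequality gives $\|\widehat\Theta-\Lambda_o\|_F\le2\|\Lambda_o-Q\|_F$. □

### Proof of Theorem 2

*Proof.* Take $V=\lambda\operatorname{sign}(\Lambda_o)$. Then $\langle V,\Theta\rangle\le\lambda\|\Theta\|_{1,1}$, with equality at $\Lambda_o$, and $\|V\|_F=s\lambda$. Lemma 1 gives (3.2). The second assertion follows because $s\ge1$. □

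**Remark.** The earlier proof yields the bound $4s\lambda/\delta_o$ under the entrywise condition $\max_{i,j}|W_{ij}|\le\lambda$; this is Lv's inequality (4.1). Lemma 1 yields it too. Keep $V_{ij}=\lambda\operatorname{sign}(\Lambda_o)_{ij}$ where $(\Lambda_o)_{ij}\ne0$, and set $V_{ij}=W_{ij}$ elsewhere, in the manner of a dual witness (Amini and Wainwright, 2009). The hypothesis of the lemma holds as before. The matrix $W-V$ has at most $s^2$ nonzero entries, each of size at most $2\lambda$, so $\|W-V\|_F\le2s\lambda$.

### Proof of Theorem 3

*Proof.* Let $V$ be $\lambda\operatorname{sign}(\Lambda_o)$ with its diagonal set to zero. On $\mathcal F$ the diagonal contributes exactly $1$ to $\|\Theta\|_{1,1}$, so Lemma 1 still applies. Put $D=\widehat\Theta-\Lambda_o$ and $R=\|Q-\Lambda_o\|_F$. From $(1+x)^2\le2(1+x^2)$ we get

$$R\le\big(1+\sqrt{s^2-s}\big)\Omega/\delta_o\le\sqrt2\,s\Omega/\delta_o .$$

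The two conclusions of the lemma give

$$1-\langle\Lambda_o,\widehat\Theta\rangle=-\langle\Lambda_o,D\rangle\le\langle Q-\Lambda_o,D\rangle\le2R^2 .$$

Define unit vectors $u,v$ by $u_j=\widehat\Theta_{jj}^{1/2}$ and $v_j=|\theta_{o,j}|$. Since $|\widehat\Theta_{ij}|\le u_iu_j$, we have $\langle\Lambda_o,\widehat\Theta\rangle\le(u'v)^2$. Now apply the Cauchy–Schwarz inequality, as in Le Cam's comparison of the total variation and Hellinger distances:

$$\sum_j|D_{jj}|=\sum_j|u_j^2-v_j^2|\le\|u-v\|\,\|u+v\|=2\sqrt{1-(u'v)^2}\le2\sqrt2R\le\frac{4s\Omega}{\delta_o}.$$

The two sets in the theorem are disjoint, and each of their elements has $|D_{jj}|\ge t$. This proves the count. Under the additional condition the count is less than one, so both sets are empty and the support is recovered. □

### Proof of Theorem 1

*Proof.* Write $b=\min\{\vartheta_m,1/2\}$ and $\epsilon=\epsilon_n$, so that $\epsilon^{1+b}\asymp\alpha_m/\sqrt n$. By (i), each of $\|B\|$, $\|C\|$ and $\alpha_m$ is at most $1$. In particular $\epsilon\to0$. Replacing $h_{a,\mathbf z}$ by $C^{\vartheta_m-b}h_{a,\mathbf z}$, we may assume $g_{a,\mathbf z}=C^{1+b}h_{a,\mathbf z}$. With $\rho=n^{-1/2}+\epsilon^{b+1/2}$, the claim is $\|W\|_F=O_p(mL_m^2\rho)$.

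*Sample means.* Let $\tilde\phi$ be an independent copy of $\phi$. Computing variances in the Hilbert–Schmidt norm gives $\mathbb E\|\widehat B-B\|^2\le1/n$ and

$$\mathbb E\|\widehat C-C\|^2\le\frac1{2n}\mathbb E\|\phi\otimes\phi-\tilde\phi\otimes\tilde\phi\|_{HS}^2\le\frac2n\mathbb E\|\phi-\tilde\phi\|^2=\frac{4\alpha_m^2}n .$$

Hence $\|\widehat B-B\|=O_p(n^{-1/2})$ and $\|\widehat C-C\|=O_p(\epsilon^{1+b})$. Also $\sigma^2:=n^{-1}\sum_ik_{\mathcal Y}(y_i,y_i)=O_p(1)$.

*The operator $T$.* We use the standard energy estimate for ridge regression. For a unit vector $v\in\mathcal H_{\mathcal Y}$ and $f=T^*v$,

$$\langle f,\widehat Cf\rangle+\epsilon\|f\|^2=\langle\widehat Bf,v\rangle=\frac1n\sum_if(\mathbf z_i)v(y_i)\le\sigma\langle f,\widehat Cf\rangle^{1/2}.$$

So the left side is at most $\sigma^2$, and $\|f\|^2\le\sigma^2/\epsilon$. Because $0\le2b\le1$, we have $x^{2b}\le\epsilon^{2b-1}(x+\epsilon)$ for $x\ge0$. Applying this to the spectrum of $C$ gives

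$$\|C^bf\|^2\le\epsilon^{2b-1}\langle f,(C+\epsilon I)f\rangle\le\epsilon^{2b-1}\sigma^2\big(1+\|\widehat C-C\|/\epsilon\big).$$

Taking suprema over $v$, we obtain $\|T\|=O_p(\epsilon^{-1/2})$ and $\|TC^b\|=O_p(\epsilon^{b-1/2})$.

*The matrices.* Put $K=BC^b$ and $\widehat K=TC^{1+b}$. The relation $T(\widehat C+\epsilon I)=\widehat B$ gives

$$\widehat K-K=(\widehat B-B)C^b+T(C-\widehat C)C^b-\epsilon TC^b .$$

Each term has norm $O_p(\rho)$. Since $\|K\|\le1$ and $\rho\to0$, the operator $\Gamma=\widehat K^*\widehat K-K^*K$ also has norm $O_p(\rho)$. By (2.2), the entries of $M_n(\mathbf z)-M(\mathbf z)$ are $\langle h_{a,\mathbf z},\Gamma h_{a',\mathbf z}\rangle$. Therefore, for all $\mathbf z$ simultaneously,

$$\|M_n(\mathbf z)-M(\mathbf z)\|_F\le\|\Gamma\|\sum_{a=1}^m\|h_{a,\mathbf z}\|^2 .$$

Averaging over the sample yields

$$\|W\|_F\le\|\Gamma\|\cdot\frac1n\sum_{i,a}\|h_{a,\mathbf z_i}\|^2+\Big\|\frac1n\sum_iM(\mathbf z_i)-A\Big\|_F .$$

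By (ii), the first term is $O_p(\rho\,mL_m^2)$ by Markov's inequality, and the second is $O_p(mL_m^2/\sqrt n)$ by Chebyshev's inequality. □

### The corrections to Theorem 1

Let $Z$ be scalar; coordinates that the kernel ignores can be appended. For a smooth function $w$ with $|w|\le1$, take $Y=w(Z)$, $k_{\mathcal Z}(z,\tilde z)=w(z)w(\tilde z)$ and $k_{\mathcal Y}(y,\tilde y)=y\tilde y$. Write $\dot w$ for the derivative, $c=\mathbb E[w(Z)^2]$, and $\hat c$ for the sample version of $c$. With $\vartheta_m=1/2$,

$$\|h_z\|=c^{-3/2}|\dot w(z)|,\qquad M(z)=\dot w(z)^2,\qquad M_n(z)=\Big(\frac{\hat c}{\hat c+\epsilon_n}\Big)^2\dot w(z)^2 .$$

1. *The exponent of $\epsilon_n$.* Let $Z$ be uniform on $[0,1]$ and $w(z)=z$. If $\epsilon_n\to\infty$, then $\widehat M_n\to0$ while $A=1$.

2. *The moment condition.* Let $Z$ be uniform on $(0,1)$ and $w(z)=\sqrt z$. Then $\mathbb E\|h_Z\|<\infty$ but $A=\infty$. For an example on $[0,1]$, let $w$ increase from $-1$ to $1$ on an interval of length $n^{-2}$ and be constant on either side. Then $\mathbb E\|h_Z\|$ stays bounded and $A\ge4n^2$, yet $\widehat M_n=0$ with probability at least $1-1/n$.

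3. *The power of $L_m$.* Let $L=n^{1/8}$, let $Z$ be uniform on $[0,1/L]$, and take $w(z)=Lz$ and $\epsilon_n\asymp n^{-1/3}$. Then $\|h_z\|\asymp L$, and the error has exact order $L^2n^{-1/3}$. This is not $O(L^2n^{-1/2}+Ln^{-1/3})$.

## References

A. A. Amini and M. J. Wainwright. (2009). High-dimensional analysis of semidefinite relaxations for sparse principal components. *Ann. Statist.*, *37*, 2877–2921.

A. d'Aspremont, L. El Ghaoui, M. I. Jordan and G. R. G. Lanckriet. (2007). A direct formulation for sparse PCA using semidefinite programming. *SIAM Rev.*, *49*, 434–448.

K. Fukumizu and C. Leng. (2011). Gradient-based kernel dimension reduction for supervised learning. arXiv:1109.0455.

K. Fukumizu and C. Leng. (2014). Gradient-based kernel dimension reduction for regression. *J. Amer. Statist. Assoc.*, *109*, 359–370.

S. Kumar, P. Sarkar, K. Tian and P. Zhang. (2026). Combinatorial sparse PCA beyond the spiked identity model. arXiv:2603.02607.

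J. Lei and V. Q. Vu. (2015). Sparsistency and agnostic inference in sparse PCA. *Ann. Statist.*, *43*, 299–322.

S. Lv. Linearity identification for general partial linear single-index models. Manuscript.

S. Oymak and B. Hassibi. (2013). Sharp MSE bounds for proximal denoising. arXiv:1305.2714.

V. Q. Vu, J. Cho, J. Lei and K. Rohe. (2013). Fantope projection and selection: a near-optimal convex relaxation of sparse PCA. *Adv. Neural Inf. Process. Syst.*, *26*, 2670–2678.

V. Q. Vu and J. Lei. (2013). Minimax sparse principal subspace estimation in high dimensions. *Ann. Statist.*, *41*, 2905–2947.
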